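# Post-stratification with bounded Poisson intensities: no estimator is optimally persistent, and on non-degenerate populations the GMLE has the best logarithmic exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ i.i.d. strata with binary responses and Poisson sample sizes whose means are bounded by a known constant. The goal is to estimate the average proportion, although many strata are unobserved. Greenshtein and Ritov (2019) asked whether some estimator is persistent along every sequence of populations along which the Generalized Maximum Likelihood Estimator (GMLE) is persistent, and along further ones. We show that the answer is yes, and that it remains yes when the GMLE is replaced by any other estimator.

We then find a sense in which the GMLE is optimal. Call a sequence of populations certifiable with $M_n$ strata if a confidence interval based on $M_n$ strata, valid for all populations, shrinks to a point along it. Restrict attention to populations in which the fraction of strata showing both a success and a failure is bounded below. With $n$ strata, the GMLE is persistent along every such sequence that is certifiable with $n/\log n$ strata. For no $\delta>0$ can any estimator achieve this with $n/(\log n)^{1-\delta}$. The positive result follows from an oracle inequality for every bounded linear functional of the mixing distribution.

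## 1. Introduction

This paper concerns the limits of inference about unobserved strata. A fine stratification makes Missing At Random more credible, but it leaves many strata empty. Greenshtein and Ritov (2019) proposed to estimate the joint distribution of a stratum's sampling intensity and its proportion by the GMLE of Kiefer and Wolfowitz (1956), and to read the population's average off the estimate.

### 1.1 Motivation and triangular arrays

The stratification is refined as data accumulate, so the population $G_n$ changes with $n$. An estimator is *persistent* along $(G_n)$ if its error under $G_n$ tends to zero in probability. No estimator is persistent along all sequences. Greenshtein and Ritov (2019, Sub-Section 5.1.1) therefore asked whether, under Poisson sample sizes, the collection of sequences along which the GMLE is persistent can be enlarged.

Our approach compares estimation with verification. A statistician who correctly guesses $G_n$ only has to verify that the data exclude other values of the average. In many problems estimation needs about as many observations as verification. Here it can need more, by a factor $(\log n)^{1-o(1)}$, and this implies that every estimator can be improved. On non-degenerate populations the GMLE never loses more than a factor $\log n$.

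### 1.2 Related results

Consistency of the GMLE for a fixed population is treated in Greenshtein and Ritov (2019, 2022, 2026).

For linear functionals in convex models, the worst-case risk is governed by a modulus of continuity; see Donoho and Liu (1991) and Polyanskiy and Wu (2019). Our benchmark is the modulus at the individual population, as in Cai and Low (2015), who show that it is attainable for convex regression functions. We show that it is not attainable in the present convex model.

Lambert and Tierney (1984) prove asymptotic normality of fitted univariate Poisson probabilities, under conditions on the mixing distribution. Zhang and Volgushev (2026) obtain parametric density rates for finitely supported mixing distributions. For general mixing distributions, the usual route to a plug-in bound is to insert a Hellinger rate into the modulus. Han, Martínez León and Qian (2026) give a local version of this route for univariate mixtures, with a factor $\log^5 n$. In our bivariate model the Hellinger route loses the number of occupied cells, of order $(\log n/\log\log n)^2$. Theorem 1 lowers the exponent from two to one, and Theorem 2 shows that no method can lower it further.

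Several tools are borrowed. Moment matching of priors follows Lepski, Nemirovski and Spokoiny (1999). Squared polynomials that vanish on the support of a mixing distribution are a classical device; see Lindsay (1989). Lemma 2 is in the spirit of the singular value bounds of Beckermann and Townsend (2017).

## 2. Problem formulation and main results

Fix $b>0$. Let $\theta_i=(\lambda_i,p_i)$, $i=1,\dots,n$, be i.i.d. from a distribution $G$ on $\Omega=[0,b]\times[0,1]$. Given $\theta_i$, let $K_i\sim Poisson(\lambda_i)$ and $X_i\mid K_i\sim B(K_i,p_i)$. Thus $Y_i=(X_i,K_i-X_i)$ is a pair of independent Poisson variables with means
$$\xi=(\xi_1,\xi_2)=(\lambda p,\lambda(1-p)).$$
Denote its density by $f_\theta$. For a finite measure $H$ let $f_H=\int f_\theta\,dH$.

A GMLE $\hat G$ is any maximizer of $\prod_i f_H(Y_i)$ over distributions on $\Omega$. Write $\eta_G=\int\eta\,dG$. The target is $p_G$. Let
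$$\Gamma=\{G: G(\lambda=0)=0\},\qquad \Gamma_c=\{G\in\Gamma: E_G\,\xi_1\xi_2\ge c\}.$$
Since $\lambda\le b$, the quantity $E_G\xi_1\xi_2$ is comparable to the probability that a stratum shows both a success and a failure.

Let $h^2(G,H)=\sum_y(\sqrt{f_G(y)}-\sqrt{f_H(y)})^2$, and define the local modulus
$$\omega_G(\eta,M)=\sup\{|\eta_H-\eta_G| : h^2(G,H)\le 1/M\},$$
where $H$ ranges over all distributions on $\Omega$. For $M_n\ge1$, we call $(G_n)$ **certifiable with $M_n$ strata** if $\omega_{G_n}(p,M_n)\to0$. The following lemma explains the name.

**Lemma 1.** *The following are equivalent.*

*(i) $(G_n)$ is certifiable with $M_n$ strata.*

*(ii) There are $\epsilon_n\to0$ and events $A_n$, determined by $\lceil M_n\rceil$ strata, such that $P_{G_n}(A_n)\to1$ and $\sup\{P_H(A_n):|p_H-p_{G_n}|\ge\epsilon_n\}\to0$.*

*(iii) There are intervals based on $\lceil M_n\rceil$ strata whose coverage of $p_H$ tends to one uniformly in $H$, and whose length tends to zero in probability under $G_n$.*

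*Proof.* Assume (i). Convexity of $h^2$ gives $\omega_G(p,M/r)\le r\,\omega_G(p,M)$ for $r\ge1$. Choose $r_n\to\infty$ so that $\epsilon_n=r_n\omega_{G_n}(p,M_n)+1/n\to0$. The two sets $\{H:\pm(p_H-p_{G_n})\ge\epsilon_n\}$ are convex, and are at squared distance at least $r_n/M_n$ from $G_n$.

By the theorem of Le Cam and Birgé, $M$ observations permit testing a density against a convex set at squared Hellinger distance $d^2$, with both errors at most $e^{-Md^2/2}$ (Ghosal, Ghosh and van der Vaart, 2000, Section 7). Let $A_n$ be the event that both tests accept. This gives (ii).

For (iii), report $p_{G_n}\pm\epsilon_n$ on $A_n$, and $[0,1]$ otherwise.

Finally, if $h^2(G_n,H_n)\le1/M_n$, the two laws of $\lceil M_n\rceil$ strata have affinity bounded away from zero. If $|p_{H_n}-p_{G_n}|$ stayed away from zero along a subsequence, the intervals in (iii) would separate these laws with vanishing errors. This is impossible. ∎

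**Theorem 1.** *Fix $c>0$. Uniformly over $G\in\Gamma_c$, over bounded measurable $\eta$, and over the choice of GMLE,*
$$P_G\big(|\eta_{\hat G}-\eta_G|>3\,\omega_G(\eta,n/\log n)\big)\to0 .$$
*In particular, $p_{\hat G}$ is persistent along every sequence in $\Gamma_c$ that is certifiable with $n/\log n$ strata.*

**Theorem 2.** *Fix $\delta\in(0,1)$ and $0<c\le b^2/40$. For every sequence of estimators $T_n=T_n(Y_1,\dots,Y_n)$ there is a sequence $G_n\in\Gamma_c$, certifiable with $n/(\log n)^{1-\delta}$ strata, such that*
$$\liminf_n P_{G_n}\big(|T_n-p_{G_n}|>1/400\big)\ge1/2 .$$

The question of Greenshtein and Ritov is the case $T_n=p_{\hat G}$ of the next theorem.

**Theorem 3.** *For every sequence of estimators $T_n$ there is a sequence $\tilde T_n$ such that, for every $\epsilon>0$,*
$$\limsup_n\ \sup_H\ \big[P_H(|\tilde T_n-p_H|>\epsilon)-P_H(|T_n-p_H|>\epsilon)\big]\le0,$$
*where $H$ ranges over all distributions on $\Omega$. Thus $\tilde T_n$ is persistent whenever $T_n$ is. Moreover, $\tilde T_n$ is persistent along a sequence in $\Gamma$ along which $T_n$ is not.*

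*Proof.* Take $(G_n)$ from Theorem 2 and $A_n$ from Lemma 1. Put $\tilde T_n=p_{G_n}$ on $A_n$, and $\tilde T_n=T_n$ otherwise. Once $\epsilon_n<\epsilon$, the change cannot create an error larger than $\epsilon$ when $|p_H-p_{G_n}|<\epsilon_n$. Under all other $H$, the change is made with uniformly vanishing probability. Under $G_n$, the new estimator is exact with probability tending to one. ∎

Theorems 1 and 2 are proved in Sections 3 and 4. Auxiliary notation is local to each section, and $n$ is always sufficiently large.

## 3. Asymptotic results for the GMLE

There are about $\log^2 n$ relevant cells. We show that in all but $o(\log n)$ directions, the mixture constraint either leaves the fitted frequencies free or essentially fixes them. Only the remaining directions are costly.

Put
$$\ell=\log n,\qquad L=\lceil4\ell/\log\ell\rceil,\qquad m=\big\lceil\log\ell/\sqrt{\log\log\ell}\,\big\rceil .$$
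Then $mL=o(\ell)$ and $\sup_\theta P_\theta(K>L)\le n^{-3}$. For fixed $C$, the ratio $C^m/m!$ decays faster than every power of $\ell$. All estimates in this section are uniform over $G\in\Gamma_c$.

Write $f=f_G$. Let $B$ be the set of cells lying coordinatewise below some $y'$ with $nf(y')\ge\ell^{20}$, and let $S$ be its complement. For a multi-index $\alpha$,
$$f(y+\alpha)\le f(y)\sup_\theta\xi^\alpha/\alpha!\le e^bf(y).\tag{1}$$
Hence $nf\ge e^{-b}\ell^{20}$ on $B$. Also $B\subset\{y_1+y_2\le L\}$, $\#B\le\ell^2$, and $nf(S)\le\ell^{22}$.

For a signed measure $\nu$, let $\Psi\nu=(\sqrt n f_\nu(y)/\sqrt{f(y)})_{y\in B}$. Put $x(H)=\Psi(H-G)$.

### 3.1 Few directions are of intermediate size

Given a distribution $\mu$ on $\Omega$, the set $\mathcal Z=\{\Psi(g\mu):|g|\le1\}$ is compact, convex and symmetric. John's (1948) theorem states that such a set, in dimension $d$, lies between a centered ellipsoid and its dilation by $\sqrt d$. Thus $\mathcal E\subset\mathcal Z\subset\ell\mathcal E$ for a possibly degenerate ellipsoid $\mathcal E$.

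**Lemma 2.** *For every $\mu$, at most $m(2L+1)$ semi-axes of $\mathcal E$ have length in $(\ell^{-40},\ell^{40}]$.*

*Proof.* For $a\in\mathbb R^B$ let $t_a=a/\sqrt f$, extended by zero. Then $E_Gt_a^2=|a|^2$, and the support function of $\mathcal Z$ is
$$\|a\|_{\mathcal Z}=\sqrt n\int|E_\theta t_a|\,d\mu .$$

On finitely supported functions define $Ut(y)=y_1t(y-e_1)+y_2t(y-e_2)$, where $e_1,e_2$ are the coordinate vectors. Then $E_\theta Ut=\lambda E_\theta t$. The adjoint in $L^2(f_\theta)$ is $U^*t(y)=\xi_1t(y+e_1)+\xi_2t(y+e_2)$, and $U^*U-UU^*=\lambda$. By the usual induction for creation operators,
$$U^{*m}U^m=\prod_{r=1}^m(UU^*+r\lambda),\qquad\text{so}\qquad E_\theta(U^mt)^2\ge m!\,\lambda^mE_\theta t^2 .$$

Let $c_1=c/(2b)$. The set $\{\min(\xi_1,\xi_2)\ge c_1\}$ has $G$-mass at least $c/(2b^2)$. If $\theta'$ is in this set and $\theta$ has $\lambda<c_1$, then $f_\theta\le e^bf_{\theta'}$. Therefore $E_Gt^2\le C\int_{\lambda\ge c_1}E_\theta t^2\,dG$, and
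$$E_G(U^mt)^2\ge m!\,c_1^m\,E_Gt^2/C .$$

Let $B^\circ=\{y:y+(m,m)\in B\}$. On each diagonal $B$ is an initial segment, so $\#(B\setminus B^\circ)\le m(2L+1)$. If $a$ is supported on $B^\circ$, then $U^mt_a=t_{a'}$ for some $a'\in\mathbb R^B$, with
$$\|a'\|_{\mathcal Z}\le b^m\|a\|_{\mathcal Z},\qquad |a'|^2\ge m!\,c_1^m|a|^2/C .$$

Let $\mathcal N$ be the span of the axes of length at most $\ell^{40}$. On $\mathcal N$ we have $\|a\|_{\mathcal Z}\le\ell^{41}|a|$. The injective map $a\mapsto a'$ therefore sends $\mathcal N\cap\mathbb R^{B^\circ}$ onto a space on which the support function of $\mathcal E$ is at most $\ell^{-40}|a'|$. By the min-max principle, at least $\dim\mathcal N-m(2L+1)$ semi-axes are at most $\ell^{-40}$. ∎

### 3.2 Proof of Theorem 1

**A preliminary rate.** Let $\bar f$ be the empirical frequencies, and put
$$\Phi(H)=n\sum_y\big[\bar f\log(\bar f/f_H)-\bar f+f_H\big]=\Phi_B(H)+\Phi_S(H).$$
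Each term is at least $n(\sqrt{\bar f}-\sqrt{f_H})^2$. The best multiple of any measure has mass one, so $\hat G$ minimizes $\Phi$ over all finite positive measures.

With probability tending to one, all cells with $nf<\ell^{-3}$ are empty, and together they contribute $o(1)$ to $\Phi(G)$. Every other cell contributes at most $n(\bar f-f)^2/f$, whose mean is at most one. By (1), two cells in the same row with $nf\in[\ell^{-3},\ell^{20}]$ are less than $m$ apart. So there are at most $m(L+1)$ such cells. Hence
$$\Phi(\hat G)\le\Phi(G)=O_P(L^2),\qquad \Phi_S(G)=o_P(\ell).\tag{2}$$

We may thus work on the event that $\bar f$ and $f_{\hat G}$ are within squared Hellinger distance $\ell^3/n$ of $f$. Let $Z=(\sqrt n(\bar f-f)/\sqrt f)_{y\in B}$. Unconditionally, $Z$ has mean zero and covariance at most the identity. On our event, $|Z|$ and $|x(\hat G)|$ are at most $3\ell^{3/2}$, and $n\bar f(S)\le3\ell^{22}$.

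When $|x(H)|\le4\ell^{3/2}$, both $f_H/f$ and $\bar f/f$ are $1+O(\ell^{-8})$ on $B$. Consequently
$$\Phi_B(H)=\tfrac12|Z-x(H)|^2+o(1).\tag{3}$$

**A dominating distribution.** Let $\mathcal H$ be the weakly compact set of distributions with $nh^2(G,H)\le\ell^3$. Choose $H_1,\dots,H_r\in\mathcal H$, with $r\le\ell^2$, so that the $x(H_i)$ form a basis of maximal volume for the span of $x(\mathcal H)$. By Cramer's rule, each $x(H)$ with $H\in\mathcal H$ is a combination of these with coefficients in $[-1,1]$. Put
$$\mu=G+\ell^{-30}\sum_i(H_i-G).$$
Then $|H_i-G|\le\ell^{30}\mu$. So, for this $\mu$, we have $x(\mathcal H)\subset\ell^{32}\mathcal Z\subset\ell^{33}\mathcal E$.

Split $\mathbb R^B=V\oplus W\oplus R$ orthogonally, according to whether the semi-axes exceed $\ell^{40}$, lie in $(\ell^{-40},\ell^{40}]$, or are at most $\ell^{-40}$. Subscripts denote projections. By Lemma 2,
$$\dim W=o(\ell),\qquad |x(H)_R|\le\ell^{-7}\quad(H\in\mathcal H).\tag{4}$$

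Each endpoint of an axis of $\mathcal E$ has the form $\Psi(g\mu)$ with $|g|\le1$. This gives a non-random linear map $v\mapsto\nu_v$ on $V$ such that $\Psi\nu_v=v$ and $|\nu_v|\le\ell^{-39}|v|\,\mu$.

Let $G_v=\mu+\nu_v$. Since $nf_{H_i}(S)\le3\ell^{22}$, for $|v|\le\ell^2$ we have
$$G_v\ge(1-\ell^{-27})G,\qquad x(G_v)=v+O(\ell^{-26}),\qquad n\sum_S|f_{G_v}-f|=o(1).\tag{5}$$
In particular, $\Phi_S(G_v)\le\Phi_S(G)+o(1)$.

**Comparison of likelihoods.** Write $\hat x=x(\hat G)$. The inequality $\Phi(\hat G)\le\Phi(G_{Z_V})$, together with (3)–(5), gives
$$|\hat x_V-Z_V|^2+|\hat x_W-Z_W|^2+2\Phi_S(\hat G)\le|Z_W|^2+2\Phi_S(G)+o(1).$$
The right side is $o_P(\ell)$ by (2) and (4). Therefore
$$|\hat x-Z_V|^2=o_P(\ell),\qquad\Phi_S(\hat G)=o_P(\ell).\tag{6}$$

**The functional.** Center $\eta$ so that $\eta_G=0$, and let $\omega=\omega_G(\eta,n/\ell)$. Every finite positive measure $H$ satisfies
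$$nh^2(G,H)\le|x(H)|^2+n\sum_S(\sqrt{f_H}-\sqrt f)^2 .$$
If $nh^2(G,H)\le\ell/4$, then $H$ has mass $1+o(1)$, and normalizing it at most doubles its distance from $G$. Hence $|\eta_H|\le(1+o(1))\omega$. We use this three times.

First, $G+\ell(\mu-G)$ qualifies by convexity. So $|\eta_\mu|\le2\omega/\ell$.

Second, $G_v$ qualifies when $|v|=\sqrt\ell/3$. Writing $\int\eta\,d\nu_v=\langle a,v\rangle$ with $a\in V$, we obtain $|a|\le4\omega/\sqrt\ell$. So $E\langle a,Z\rangle^2\le16\omega^2/\ell$.

Third, $H^*=(\hat G+G_{-Z_V})/2$ qualifies with probability tending to one, by (2), (5) and (6).

The theorem now follows from $\eta_{\hat G}=2\eta_{H^*}-\eta_\mu+\langle a,Z\rangle$. ∎

## 4. Populations whose average can be certified but not estimated

We build populations indexed by a vector $u$ with almost $\log n$ coordinates. Half of the strata have tiny intensities, and their average proportion is tied to sums of the form $\sum_j1/u_j$. Someone who knows $u$ can verify the average by estimating a few polynomial moments. The data, however, are too noisy to reveal high moments of the coordinates of $u$, and so cannot reveal those sums.

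Let $s$ be an odd integer with $s\sim(\log n)^{1-\delta/4}$, and put
$$k=2s,\qquad N=\lfloor s/\log^2s\rfloor,\qquad\gamma=s^{-\delta/4},\qquad\varepsilon=\gamma\sqrt{Nk!/n}.$$
Then
$$(\log n)^{Ck}=n^{o(1)},\qquad\varepsilon=n^{-1/2+o(1)},\qquad(\log n)^{1-\delta}=o(\gamma^2N).\tag{7}$$
In this section $c,C$ are positive constants that depend only on $b$ and $\delta$. A quantity is *moderate* if its modulus is at most $n^{o(1)}$.

Let $\tau=b/4$, and use the coordinates $z=(\xi-(\tau,\tau))/\sqrt\tau$. Let $o$ be the point at which $\xi=0$, and let $f_*$ be the density at $z=0$. Direct summation gives
$$\sum_yf_z(y)f_{z'}(y)/f_*(y)=e^{\langle z,z'\rangle}.\tag{8}$$

### 4.1 Curves and polynomials

**The curves.** Let $L_1,L_2$ be the lines through $o$ on which $p=3/5$ and $p=2/5$. Let $v_1,v_2$ be their unit directions, pointing into the parameter region, and write $z=o+t_1v_1+t_2v_2$. Put $\rho=\sqrt\tau/2$. Both lines pass at distance $2\rho/\sqrt{13}<0.56\rho$ from $0$.

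Take disjoint index sets $J_1,J_2$ of size $N$, not containing $1$ or $2$. For $j\in J=J_1\cup J_2$, choose a complex number $e_j$ with $|e_j|\le1/10$. Define a real quadratic form and an ellipse by
$$B_j(z)=z_1^2+z_2^2+\mathrm{Re}\{e_j(z_1+\mathrm iz_2)^2\},\qquad\mathcal C_j=\{B_j=\rho^2\}.$$
The ellipses lie in the annulus $0.95\rho\le|z|\le1.06\rho$. The disc $|z|\le1.1\rho$ is interior to the parameter region.

Each line meets each ellipse twice. Two distinct ellipses meet in four real points, which lie on the perpendicular lines $B_j=B_{j'}$.

Choose the $e_j$ independently and uniformly from $2N$ discs whose radii and mutual distances are at least $cN^{-1/2}$. Let $P\ne o$ be an intersection point of two curves other than $\mathcal C_j$. The event $|B_j(P)-\rho^2|\le s^{-5}$ has probability $O(N^{1/2}s^{-5})$. There are $O(N^3)$ such events, so we may fix the $e_j$ so that none occurs. On each curve, the intersection points are then at least $cs^{-5}$ apart.

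On $\mathbb C^2$, the form $B_j$ vanishes along two conjugate unit vectors $v_j,\bar v_j$. In the unitary coordinates $(z_1+\mathrm iz_2,z_1-\mathrm iz_2)/\sqrt2$, the vector $v_j$ is proportional to $(1,-\tilde e_j)$, where $e_j=2\tilde e_j/(1+|\tilde e_j|^2)$ and $|\tilde e_j|<1$. In particular, $|\langle v_j,\bar v_j\rangle|\le1/10$.

Use the metric $\mathrm d(v,v')=|\det(v,v')|$ on complex directions. By the planar spacing of the $e_j$, the $4N+2$ vectors $v_1,v_2,v_j,\bar v_j$ satisfy
$$\mathrm d(v,v')\ge cN^{-1/2}\quad(v\ne v'),\qquad\sum_{v'\ne v}\mathrm d(v,v')^{-2}\le CN\log N=o(s).\tag{9}$$
Ellipses are used because real directions leave room for only about $\sqrt N$ points with this spacing.

**The polynomials.** Fix $j\in\{1,2\}\cup J$. Use orthonormal coordinates $z=\alpha v_j+\beta v_j^\perp$, with $v_j^\perp$ real for a line. Put
$$\Pi_j=\prod_{j'\in J\setminus\{j\}}(B_{j'}-\rho^2),\qquad m_j=s-2-\deg\Pi_j .$$
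Each form in this product factors as
$$B_{j'}(z)/B_{j'}(v_j)=(\alpha+d\beta)(\alpha+d'\beta),$$
where $1+|d|^2=\mathrm d(v_j,v_{j'})^{-2}$ and $1+|d'|^2=\mathrm d(v_j,\bar v_{j'})^{-2}$.

Define $\Lambda_j=\alpha+d_0\beta$ by requiring that all these slopes, together with $m_j$ copies of $d_0$, sum to zero. By (9) and Cauchy–Schwarz, $d_0=o(1)$, and the squared moduli of all $s-2$ slopes sum to $o(s)$. For a line, $d_0$ is real.

Define real polynomials
$$S_i=\Lambda_i\prod_{r=1}^{(m_i-1)/2}\big(\Lambda_i^2-(r\rho/s)^2\big)\quad(i=1,2),\qquad S_j=\mathrm{Re}\big(e^{\mathrm i\phi_j}\Lambda_j^{m_j}\big)\quad(j\in J).$$
The zeros of $S_i$ on $L_i$ lie in $|z|\le0.8\rho$. The zero set of $S_j$ consists of $m_j$ lines through $0$, at angles at least $c/s$ from each other. There are $8N=o(s)$ intersection points on $\mathcal C_j$. By excluding $O(1/s)$ of the phases for each of them, we can choose $\phi_j$ so that these lines stay at distance $cs^{-2}$ from all of them.

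Finally, put $R_j=\Pi_jS_j$, and take real multiples
$$q_i\propto t_i^2R_i\quad(i=1,2),\qquad q_j\propto t_1t_2R_j\quad(j\in J).$$
Each has degree $s$. Normalize the leading homogeneous parts by
$$|q_i^{\rm top}(v_i)|=1,\qquad|q_j^{\rm top}(v_j)|=N^{-1/4}.$$

Each $q_j$ vanishes at $z=0$ and on every curve other than its own. Call its zeros on its own curve *nodes*. By counting, they are as follows.

- On $\mathcal C_j$ there are $4(2N-1)+4+2m_j=2s$ simple nodes. All but four form antipodal pairs.
- On $L_i$ there are $s-2$ simple nodes, and a double node at $o$.

On each curve the nodes are $cs^{-5}$-separated. Write $q_i=\kappa_it_i^2R_i/R_i(o)$. The simple nodes are at distances of order one from $o$, so $c^s\le|\kappa_i|\le C^s$.

For $u\in[1,2]^J$ put
$$Q_i=q_i-\sum_{j\in J_i}q_j/u_j .$$
Let $Z$ be a standard complex Gaussian vector in $\mathbb C^2$, with $E|Z_1|^2=E|Z_2|^2=1$.

**Lemma 3.** *The coefficients of every $q_j$ are at most $C^s$, and $E|Q_i(Z)|^4\le Ck!$.*

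*Proof.* In the coordinates attached to $v=v_j$, each factor $(B_{j'}-\rho^2)/B_{j'}(v)$ has modulus at most
$$\tfrac12\big(|\alpha+d\beta|^2+|\alpha+d'\beta|^2\big)+C(1+|d|^2+|d'|^2).$$
Apply the arithmetic-geometric mean inequality to the $s-2$ factors of $|\Pi_j\Lambda_j^{m_j}/\Pi_j^{\rm top}(v)|^2$, counting each quadratic factor twice. The cross terms cancel because the slopes sum to zero. Hence
$$|\Pi_j\Lambda_j^{m_j}/\Pi_j^{\rm top}(v)|^2\le A_v^{s-2},\qquad A_v(z)=|\alpha|^2+\tfrac12|\beta|^2+C .$$
The same argument applies with the factors $\Lambda_i^2-(r\rho/s)^2$.

For an ellipse, $|\Lambda_j(\bar v_j)|\le1/2$, so $|S_j(v_j)|\ge1/4$. The prefactors $t_i^2$ and $t_1t_2$ are $O(A_v)$, and their leading parts at $v$ are bounded below. In all cases, then,
$$|q_j|\le C\,|q_j^{\rm top}(v_j)|\,\big(A_{v_j}^{s/2}+A_{\bar v_j}^{s/2}\big)\quad\text{on }\mathbb C^2 .$$
Cauchy's estimates give the bound on the coefficients.

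For a standard exponential variable $X$ and $a\ge0$, we have $E(X+a)^k\le k!\,e^a$. Under $Z$, the variables $|\alpha|^2$ and $|\beta|^2$ are independent standard exponentials. Therefore $EA_v(Z)^k\le Ck!$.

By (9), at any $z$ all but at most one of the vectors $v$ satisfy $A_v(z)\le A(z):=(1-c/N)|z|^2+C$. Since $k/N\ge\log^2s$,
$$EA(Z)^k\le C(1-c/N)^k(k+1)!\le N^{-4}k!.$$
Thus
$$E\Big(\sum_vA_v^{s/2}\Big)^4\le C\sum_vEA_v^k+CN^4EA^k\le CNk!.$$
The normalization $N^{-1/4}$ completes the proof. ∎

### 4.2 Perturbations that are hard to observe

For a node $P\in L_i$, define
$$D_{i,P}F=\sum_{\text{nodes}}\mathrm{Res}\ \frac{F}{q_i^2}\,\frac{dt_i}{t_i-t_i(P)},$$
where $F$ is restricted to $L_i$.

For $j\in J_i$, fix a point $P_j\in\mathcal C_j\cap L_i$. Parametrize $\mathcal C_j$ by $z=\rho_j(\zeta v_j+\zeta^{-1}\bar v_j)$, $|\zeta|=1$, where $\rho_j\asymp1$. Let $\zeta_j$ correspond to $P_j$, and define
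$$D_jF=\sum_{\text{nodes}}\mathrm{Res}\ \frac F{q_j^2}\,\frac{\zeta+\zeta_j}{2(\zeta-\zeta_j)}\,\frac{d\zeta}\zeta .$$

These functionals are finite combinations of derivatives along the curve at its nodes, so they extend to smooth $F$. They are real, since in the angle $\vartheta$ the last kernel is $\frac12\cot((\vartheta-\vartheta_j)/2)\,d\vartheta$. Their coefficients are moderate, by the separation of the nodes and (7). Also $D_{i,P}q_i^2=D_jq_j^2=1$.

Derivatives of order above one occur only at the distinguished node. If that node is simple, the leading term is $F''/(2q'^2)$, where $q$ is the curve's own polynomial. For $D_{i,o}$ it is $F^{(4)}(o)/(24\kappa_i^2)$.

For a function $\psi$ of $y$, let $\|\psi\|^2=\sum_y\psi^2/f_*$. For a functional $D$, let $Df$ be the function obtained by applying $D$ to $z\mapsto f_z(y)$. By (8),
$$\|Df\|^2=\sum_{r\ge0}|Dz^{\otimes r}|^2/r!.\tag{10}$$

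**Lemma 4.** *All these functionals annihilate polynomials of degree less than $k$. Moreover,*
$$\|D_jf\|^2\le\frac{CN}{k!},\qquad\|(D_{i,P}-D_{i,o})f\|^2\le\frac C{k\cdot k!}.$$

*Proof.* For an ellipse, the sum of residues is the difference of the integrals over $|\zeta|=T$ and $|\zeta|=1/T$. Letting $T\to\infty$ gives the first claim.

Now take $\rho_jT=\sqrt k/2$. On both circles, $|z|^2\le k/4+C$. The Laurent polynomial $q_j$ has $2s$ zeros on the unit circle, all but four in antipodal pairs. Hence
$$|q_j|\ge N^{-1/4}(\rho_jT)^s(1-T^{-2})^s(1-T^{-1})^4\ge cN^{-1/4}(k/4)^{s/2}$$
on the outer circle, and by conjugation on the inner one. For $r\ge k$ this gives $|D_jz^{\otimes r}|\le C\sqrt N(k/3)^{(r-k)/2}$. Summing in (10) proves the first bound.

For a line, the first claim follows by integrating over a large circle. On $L_i$ the coordinate $\beta$ equals a constant $\beta_0$. The roots of $R_i$, as a polynomial in $\alpha$, sum to $-\beta_0$ times the sum of the slopes, which is zero. So the roots of $q_i$ are bounded and have sum $O(1)$. Expanding $\log|q_i|$ on $|\alpha|=\sqrt k/2$ gives $|q_i|\ge c(k/4)^{s/2}$.

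On this circle, whose length is $O(\sqrt k)$, the two kernels differ by $O(1/k)$. Therefore $|(D_{i,P}-D_{i,o})z^{\otimes r}|\le Ck^{-1/2}(k/3)^{(r-k)/2}$ for $r\ge k$. Apply (10) again. ∎

### 4.3 The populations

Fix an integer $M$ with $(M+1)\delta/4>1$. Put weights $2^{-M}\binom{M+1}r$ on the points $1+r/(M+1)$, $0\le r\le M+1$. The even $r$ give a distribution $\pi_0$, and the odd $r$ give a distribution $\pi_1$. Their first $M$ moments agree. Since $1/u$ is completely monotone,
$$\Delta=E_{\pi_0}(1/u)-E_{\pi_1}(1/u)>0 .$$

Let $\mu_0=4\delta_1+4\delta_3$ and $\mu_1=6\delta_2+\delta_4$. Their masses are $8$ and $7$. Their moments of orders one, two and three agree. Their fourth moments are $328$ and $352$.

The two hypotheses are $a=(a_1,a_2)=(0,1)$ and $a=(1,0)$. Under $a$, draw the $u_j$ independently, from $\pi_{a_i}$ for $j\in J_i$. Put
$$x_i=\frac\Delta{24}\int t^4d\mu_{a_i},\qquad x_i'=N^{-1/4}+E_{\pi_{a_i}}\frac1u-\frac1N\sum_{j\in J_i}\frac1{u_j}.$$
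Call $(a,u)$ *good* if $0\le x_i'\le2N^{-1/4}$ for $i=1,2$. By Chebyshev's inequality, this has probability tending to one. By construction,
$$x_i+x_i'+\frac1N\sum_{j\in J_i}\frac1{u_j}\quad\text{does not depend on }(a,u).\tag{11}$$

For $j\in J_i$, let $\partial_j$ and $\partial_j'$ be the directional derivatives at $P_j$ along $L_i$ and along $\mathcal C_j$. Normalize them by $\partial_jq_i=\partial_j'q_j=1$. Fix any node $P_i\ne o$ on $L_i$, and define
$$\mathcal D=\sum_{i=1}^2\Big\{x_iD_{i,o}+x_i'D_{i,P_i}+\frac1N\sum_{j\in J_i}\big(u_j^{-1}D_{i,P_j}+u_jD_j+\partial_j\partial_j'\big)\Big\}.$$
The second-order part of the $j$th summand is $\frac12(u_j^{-1/2}\partial_j+u_j^{1/2}\partial_j')^2$. So, for good $(a,u)$, all second-order terms away from $o$ are nonnegative multiples of squared directional derivatives. This allows us to realize $\varepsilon\mathcal D$ within a positive measure.

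Let $W$ place mass $n^{-1/20}$ at each of the following points:

- every node $P\ne o$, and its two shifts by $n^{-0.3}$ in the coordinate directions;
- the points $o+r\sigma_iv_i$, for $r=1,\dots,4$ and $i=1,2$.

Its total mass is $w=n^{-1/20+o(1)}$. The scales $\sigma_i=n^{-1/8+o(1)}$ are defined by
$$(1-w)\kappa_i^2\sigma_i^4/30=\varepsilon\Delta/24.\tag{12}$$
Let $\tilde\mu_i$ be the image of $\mu_{a_i}$ under $t\mapsto o+t\sigma_iv_i$.

Delete the two fourth-order terms from $\varepsilon\mathcal D$, and convert the rest into a signed measure $\nu$ as follows.

- Replace first derivatives at $P\ne o$ by forward coordinate differences with step $n^{-0.3}$.
- Replace squared directional derivatives at $P\neq o$ by central second differences with step $n^{-0.2}$.
- Apply the terms of order at most three at $o$ along $L_i$ to the cubic interpolant at the four points $o+r\sigma_iv_i$.

Then $\nu$ has total mass zero and total variation at most $n^{-0.1+o(1)}$. Its negative part sits on atoms of $W$. Hence, for good $(a,u)$,
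$$G_{a,u}=(1-w)\Big(\tfrac12\delta_{z=0}+\tfrac1{30}(\tilde\mu_1+\tilde\mu_2)\Big)+W+\nu$$
is a probability distribution, and $W+\nu\ge W/2$. It has no mass at $o$, and $E\xi_1\xi_2\to b^2/32$. So it belongs to $\Gamma_{b^2/40}$.

Expand $\int F\,d\tilde\mu_i$ at $o$. After summing over $i$, the terms of order at most three do not depend on $a$. By (12), the fourth-order terms are exactly those deleted from $\varepsilon\mathcal D$. Taylor's theorem therefore gives
$$\int F\,dG_{a,u}=\mathcal D_0F+\varepsilon\mathcal DF+O\big(n^{-5/8+o(1)}\|F\|_{C^5}\big).\tag{13}$$
Here $\mathcal D_0$ does not depend on $(a,u)$. It consists of the atom at $0$, the measure $W$, and the Taylor terms of order at most three.

Formula (13) also holds for Hilbert-valued $F$. By (8), it applies to $F(z)=f_z$ in the norm $\|\cdot\|$, with bounded $C^5$ norm.

### 4.4 Every good population is certifiable

Let $h_n^2=(\log n)^{1-\delta}/n$.

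**Lemma 5.** *Uniformly over good $(a,u)$ and distributions $H$ on $\Omega$ with $h(G_{a,u},H)\le h_n$,*
$$p_H=\tfrac12\pm\tfrac1{300}+o(1),$$
*with the plus sign for $a=(0,1)$ and the minus sign for $a=(1,0)$.*

*Proof.* Write $G=G_{a,u}$.

**Polynomial moments.** Let $F$ be a polynomial of degree $O(k)$ with moderate coefficients. Let $\hat F(y)$ be its unbiased estimator, obtained by replacing powers of $\xi$ by falling factorials of $y$.

By (7), both $\sup_\theta E_\theta\hat F^2$ and the maximum of $|\hat F|$ on $\{y_1+y_2\le\log n\}$ are moderate. The remaining cells have probability smaller than any power of $n$.

Parseval's identity for Charlier polynomials gives
$$\sum_y\hat F^2f_*=\sum_\alpha(\partial^\alpha F(0))^2/\alpha!=E|F(Z)|^2 .$$
On the supports of the $\tilde\mu_i$ we have $f_z\le e^bf_*$, and $W+\nu$ has mass $w$. Hence $E_G\hat F^2\le CE|F(Z)|^2+1$. Now use
$$f_H-f_G=2\sqrt{f_G}\,(\sqrt{f_H}-\sqrt{f_G})+(\sqrt{f_H}-\sqrt{f_G})^2 .$$
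The second term contributes at most $n^{-1+o(1)}$ to the expectation of $\hat F$. So
$$\Big|\int F\,d(H-G)\Big|\le Ch_n\big(E|F(Z)|^2+1\big)^{1/2}\le n^{-1/2+o(1)}.\tag{14}$$

Let $U=\{|z-o|\le n^{-1/100}\}$. Any such polynomial that equals one at $o$ is $1+o(1)$ on $U$.

**The mass near $o$ is close to the lines.** Take
$$F=\big(t_1t_2\,z_1\Pi_1/(z_1\Pi_1)(o)\big)^2 .$$
This is the square of a polynomial that vanishes at $0$, on every curve, and to second order at $o$. Therefore $\mathcal DF=0$ and $\mathcal D_0F\le n^{-0.55+o(1)}$.

The degree of $F$ is only $O(N)$, and $|B_j(o)-\rho^2|\ge c$. So $E|F(Z)|^2\le e^{CN\log N}=e^{o(s)}$. By (13) and (14),
$$\int_Ut_1^2t_2^2\,dH\le e^{o(s)}n^{-1/2}\le\varepsilon\,(k!)^{-1/3}.\tag{15}$$

**Fourth moments.** Take $F=Q_i^2$. Again $\mathcal D_0F\le n^{-0.55+o(1)}$. For $j\in J_i$, the $j$th summand of $\mathcal DF$ is
$$u_j^{-1}+u_j\cdot u_j^{-2}-2u_j^{-1}=0 .$$
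All terms belonging to the other line vanish. Thus $\mathcal DF=x_i+x_i'=x_i+o(1)$.

By Lemma 3 and (7), the error in (14) is $O(h_n\sqrt{k!})=o(\varepsilon)$. Hence $\int Q_i^2\,dH=\varepsilon(x_i+o(1))$.

On $U$ we have $Q_i=(1+o(1))\kappa_it_i^2+O(C^s|t_1t_2|)$. By (15), the last term is $o(\sqrt\varepsilon)$ in $L^2(U,H)$. Using (12), we obtain
$$\int_U(t_i/\sigma_i)^4\,dH\le\frac1{30}\int t^4d\mu_{a_i}+o(1).\tag{16}$$

**Lower moments.** Let $\chi=(R_1R_2)^2/(R_1R_2)(o)^2$. It is nonnegative, and it vanishes to second order at $0$ and at all nodes other than $o$.

Apply (13) and (14) to $|z-o|^4\chi$. Its integral under $H$ is at most $n^{-1/2+o(1)}$. Consequently
$$\int_{U^c}\chi\,dH\le n^{-0.46+o(1)}=o(\sigma_i^3).$$
Applying (13) and (14) to $t_i^r\chi$ now gives
$$\int_U(t_i/\sigma_i)^r\chi\,dH=\frac1{30}\int t^rd\mu_{a_i}+o(1),\qquad r=1,2,3.\tag{17}$$

**The masses.** Let $t',t''$ be the atoms of $\mu_{a_i}$, and put $g(t)=1-(1-t/t')^2(1-t/t'')^2$. This polynomial has no constant term and has a negative leading coefficient. By (16) and (17),
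$$\int_Ug(t_i/\sigma_i)\,\chi\,dH\ge\mu_{a_i}(\mathbb R)/30-o(1).$$
Also $g\le1$ everywhere, and $g\le C/k$ on $[-1/k,1/k]$.

Let $\sigma=\min(\sigma_1,\sigma_2)$, and define the disjoint sets
$$U_i=\{z\in U:\ |t_i|\ge\sigma_i/k,\ |t_{3-i}|\le\sigma/k^2\}.$$
By (15), the second restriction removes $H$-mass at most $k^6\sigma^{-4}\varepsilon(k!)^{-1/3}$. This is $o(1)$, because $\sigma^4\ge C^{-s}\varepsilon$. Therefore
$$H(U_i)\ge\mu_{a_i}(\mathbb R)/30-o(1).$$
On $U_1$ we have $p=3/5+o(1)$, and on $U_2$ we have $p=2/5+o(1)$.

Finally, the law of $z$ under $G$ tends to $\frac12\delta_0+\frac12\delta_o$. By compactness and the identifiability of Poisson mixtures, so does its law under $H$. So $H$ has mass $\frac12-o(1)$ near $z=0$, where $p=\frac12+o(1)$.

The three lower bounds on masses sum to one. For $a=(0,1)$ they give
$$p_H\to\tfrac14+\tfrac8{30}\cdot\tfrac35+\tfrac7{30}\cdot\tfrac25=\tfrac12+\tfrac1{300}.$$
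The other case is symmetric. ∎

### 4.5 The two hypotheses cannot be distinguished

**Lemma 6.** *Let $\mathbb P_a$ be the law of $n$ strata from $G_{a,u}$, where $u$ is drawn under $a$ and conditioned to be good. The total variation distance between $\mathbb P_{(0,1)}$ and $\mathbb P_{(1,0)}$ tends to zero.*

*Proof.* Fix one good pair $(a^\circ,u^\circ)$, with mixture density $f^\circ$. For all $u\in[1,2]^J$ put
$$\psi_j=\frac\varepsilon ND_jf,\qquad g_u=f^\circ+\sum_j(u_j-u_j^\circ)\psi_j .$$
By Lemma 4, $\sum_y\psi_j(y)=0$ and $n\|\psi_j\|^2\le C\gamma^2$.

The mixed derivatives in $\mathcal D$ do not depend on $(a,u)$. By (11), the line terms of two good pairs differ by a combination of the $D_{i,P}-D_{i,o}$ whose coefficients have bounded absolute sum. So (13) and Lemma 4 give, for good $(a,u)$,
$$\|f_{G_{a,u}}-g_u\|\le\frac{C\varepsilon}{\sqrt{k\cdot k!}}+n^{-5/8+o(1)}=o(n^{-1/2}).\tag{18}$$

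We next make $g_u$ a probability vector. For $y_1+y_2\le\log n$ we have $|\psi_j(y)|\le n^{-1/2+o(1)}\sum_{P\ne o}f_P(y)$, where the sum is over nodes. The atoms of $W/2$ absorb these terms, so $g_u\ge f_*/3$ on these cells.

Recode all other cells as the cell $(0,0)$. This changes the law of the sample by $o(1)$ in total variation, uniformly over populations. By Cauchy–Schwarz, it does not increase the norms above when $f_*$ is recoded too. After recoding, every $g_u$ is a probability vector with $g_u\ge f_*/4$.

By (18), we may now replace the sample law $f_{G_{a,u}}^{\otimes n}$ by $g_u^{\otimes n}$ at a cost $o(1)$. We may then drop the conditioning on goodness, again at a cost $o(1)$.

It remains to exchange the priors $\pi_0$ and $\pi_1$, one coordinate at a time. Fix all coordinates except $u_j$, and let $g$ be $g_u$ at $u_j=1$. The likelihood ratio with respect to $g^{\otimes n}$ is
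$$\prod_{i=1}^n\big(1+(u_j-1)\psi_j(Y_i)/g(Y_i)\big).$$
Its expansion over subsets of $\{1,\dots,n\}$ is orthogonal. Terms of order at most $M$ have the same average under both priors. Hence the difference of the two averages has squared $L^2(g^{\otimes n})$ norm at most
$$\sum_{r>M}\binom nr\Big(\sum_y\psi_j^2/g\Big)^r\le\sum_{r>M}\frac{(C\gamma^2)^r}{r!}\le C\gamma^{2M+2}.$$
The $2N$ exchanges therefore cost at most $CN\gamma^{M+1}$ in total variation. This tends to zero by the choice of $M$. ∎

*Proof of Theorem 2.* Decide between the two hypotheses by comparing $T_n$ with $1/2$. By Lemma 6, the two error probabilities sum to at least $1-o(1)$. So for every large $n$ there is a good pair $(a,u)$ under which the decision is wrong with probability at least $\frac12-o(1)$. Let $G_n=G_{a,u}$.

By Lemma 5 with $H=G_n$, a wrong decision implies $|T_n-p_{G_n}|>1/400$. The same lemma, for all $H$ with $h(G_n,H)\le h_n$, shows that $\omega_{G_n}(p,h_n^{-2})\to0$. ∎

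## 5. Scope and possible generalizations

Theorems 1 and 2 determine the exponent of the logarithmic loss on $\Gamma_c$, for $0<c\le b^2/40$. They leave factors of order $(\log n)^{o(1)}$ undetermined.

The restriction to $\Gamma_c$ enters the upper bound only through Lemma 2. Without it, (2) still gives persistence of the GMLE along every sequence that is certifiable with $n/\log^2n$ strata. We do not know whether the exponent one remains correct when $E_{G_n}\xi_1\xi_2\to0$.

The lower bound concerns triangular arrays. Half of the strata in its populations have intensities $n^{-1/8+o(1)}$, and it makes no claim about a fixed population. Unbounded intensities, binomial sample sizes and non-random stratum parameters are not treated.
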